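# Existence of equilibria in multi-settlement power markets on scenario trees: an exact condition on price curves

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a networked power market in which Cournot firms trade in $T+1$ settlements on a finite scenario tree. Firms choose their contingent positions simultaneously, face convex costs and deviation penalties, and take wheeling fees as given. For two settlements and affine prices, Kannan, Shanbhag and Kim proved that an equilibrium exists if each forward slope is at least a quarter of the expected spot slope. We allow any $T$ and arbitrary Lipschitz price curves. Under given position limits, we determine exactly which curves guarantee an equilibrium for all intercepts, costs, penalties and networks. They are those that meet a smoothness requirement and pass a scalar backward recursion. For all other curves we determine, within a factor $T+1$, the worst-case unavoidable gain from deviation per firm and node. For affine prices and unlimited forward positions we find this gain exactly, under a round-trip condition that is automatic for two settlements with positive forward slopes. For positive slopes, the constant $1/4$ becomes $\cos^2(\pi/(T+2))$, which is best possible.

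## 1 Introduction

Forecasts of wind and solar output improve as delivery approaches, and power is increasingly traded in a sequence of day-ahead, intraday and real-time markets. Demand in these markets is curved, becomes less elastic close to delivery, and is often subject to price caps. It is therefore natural to ask which of these features a game-theoretic model can accommodate without losing its equilibria.

For a single settlement, Nash–Cournot models with an independent system operator (ISO) that sells transmission were analyzed by Metzler, Hobbs and Pang [14]. Hobbs and Pang [8] treated concave piecewise linear demand. Como et al. [4] proved existence for concave demand with a welfare-maximizing operator. In the static Cournot model, a condition on demand that ensures existence for general costs is due to Novshek [15]. Several trading dates appear in the sequential models of [1, 23] and, with simultaneous contingent plans, in [7].

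The closest work is that of Kannan, Shanbhag and Kim [10]; see also [11]. They consider two settlements and affine prices with forward slopes $b_i^0$ and spot slopes $b_i^\omega$. Their main theorem [10, Theorem 1] gives an equilibrium when

$$b_i^0\ge \tfrac14\,\mathbb E\,b_i^\omega\quad\text{at every node } i. \tag{1}$$

Later work on stochastic games and variational inequalities [3, 5, 16, 18] provides general existence theory. It yields Nash equilibria once the payoffs are known to be concave. Without concavity, such methods yield stationary points [22]. To our knowledge, these results do not identify the price curves for which a multi-settlement market must have an equilibrium.

This paper makes three contributions.

1. For any $T$, Lipschitz prices and bounded positions, we give a necessary and sufficient condition for an equilibrium to exist whatever the remaining data (Theorem 1). When the condition fails, we bound the unavoidable gain from deviation above and below, within a factor $T+1$ per firm and node.
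2. For affine prices without forward limits, we compute the worst-case gain exactly under a round-trip condition (Theorem 2). In the model of [10], this covers all positive forward slopes, and the gain is zero under (1).
3. We derive the sharp analogue of (1) for $T+1$ settlements. We also show that a kink in any price curve after the first settlement, inside the range of feasible sales, destroys the guarantee.

Several tools are classical. We use Rosen's normalized equilibria [19], and we measure nonconcavity by concave envelopes as in [2, 20]. That linear prices may fail to support a nonconvex producer is also well known [6]. The new steps are the reduction of concavity to a scalar recursion without assumed smoothness, and a construction in which one congested real-time line detects nonconcavity at every earlier settlement.

Section 2 describes the model and Sect. 3 proves the characterization. Section 4 treats affine prices. Section 5 draws consequences for market design, and Sect. 6 summarizes.

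## 2 Model

Uncertainty is described by a finite tree $\mathcal V$ with root $0$. Its leaves, all at depth $T\ge1$, form the sample space $\Omega$. Vertex $v$ is reached with probability $\rho^v>0$ and has parent $v^-$. We write $\mathbb E_v$ for the conditional average over the children of $v$, taken to be zero at a leaf. For $x\in\mathbb R^{\mathcal V}$, let $\Delta x^v=x^v-x^{v^-}$, with $x^{0^-}=0$. Since $\Delta$ is invertible, every linear function of $x$ has the form $\sum_v\rho^va^v\Delta x^v$.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $i,\ j$ | Node of the network, firm |
| $\mathcal V_t$ | Vertices of depth $t$ |
| $x_{ij}^v$ | Cumulative sales (position) of firm $j$ at node $i$ and vertex $v$ |
| $X_i^v$ | Total position $\sum_jx_{ij}^v$ |
| $y_{ij}^\omega,\ cap_{ij}^\omega,\ C_{ij}^\omega$ | Generation, capacity and cost function |
| $p_i^v,\ f_{ij}^v$ | Price curve and deviation penalty |
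| $w_i^\omega$ | Wheeling fee |
| $Q,\ K^\omega$ | Matrix of distribution factors and vector of line capacities |

Each change of position is settled at the current price. With $z_j=(x_{ij},y_{ij})_i$, the profit of firm $j$ is

$$\pi_j(z;w)=\sum_{i,v}\rho^v\big[p_i^v(X_i^v)\Delta x_{ij}^v-f_{ij}^v(\Delta x_{ij}^v)\big]-\sum_{i,\omega}\rho^\omega\big[C_{ij}^\omega(y_{ij}^\omega)+w_i^\omega(x_{ij}^\omega-y_{ij}^\omega)\big].$$

Given $z_{-j}$ and $w$, the firm maximizes $\pi_j$ over the polyhedron $Z_j$ defined by

$$\underline x_{ij}^v\le x_{ij}^v\le\bar x_{ij}^v,\qquad 0\le y_{ij}^\omega\le cap_{ij}^\omega,\qquad \sum_ix_{ij}^\omega=\sum_iy_{ij}^\omega .$$

In scenario $\omega$, the ISO solves

$$\text{maximize } w^\omega\cdot r\quad\text{subject to } -K^\omega\le Qr\le K^\omega. \tag{2}$$

**Definition 1** (State, regret and equilibrium) A *state* is a pair $(z,w)$ such that $z_j\in Z_j$ for all $j$ and the net imports $r_i^\omega=\sum_j(x_{ij}^\omega-y_{ij}^\omega)$ solve (2) for all $\omega$. The *regret* of firm $j$ is

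$$R_j=\sup_{z_j'\in Z_j}\pi_j(z_j',z_{-j};w)-\pi_j(z;w).$$

An *equilibrium* is a state in which all regrets vanish.

The model of [10] is the case $T=1$ with affine prices, $\underline x=0$ and $\bar x=\infty$. There $f^0=0$ and $f^\omega(d)=f_p(d^+)+f_n(d^-)$, with $f_p,f_n$ convex and increasing. Optimality in (2) means that the fees come from multipliers on congested lines, as they do in the complementarity system of [10]. All our statements refer to this notion of equilibrium.

## 3 Analysis

The following assumptions are in force throughout.

**Assumption 1**

(B1) Costs and penalties are finite convex functions on $\mathbb R$.

(B2) Price curves are Lipschitz on bounded subintervals of $[0,\infty)$.

(B3) Capacities are finite and nonnegative, $\underline x\ge0$, and some $z\in\prod_jZ_j$ respects the line limits.

The last requirement is automatic if $\underline x=0$. Condition (1) does not involve intercepts, costs or the network. The next definition isolates the corresponding data for nonlinear prices.

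**Definition 2** (Profile) A *profile* $D$ consists of numbers $\ell>0$ and $m\ge0$ and, for each $v$, a Lipschitz function $p^v$ on $[0,\ell+m]$ and a number $\kappa^v\ge0$. The pair $(i,j)$ *conforms* to $D$ if, for every $v$:

- $p_i^v-p^v$ is constant on $[0,\ell+m]$;
- $f_{ij}^v(d)-\kappa^vd^2/2$ is convex;
- $\bar x_{ij}^v\le\ell$ and $\sum_{k\ne j}\bar x_{ik}^v\le m$.

The pair is *fixed* if $\underline x_{ij}=\bar x_{ij}$.

Taking $\kappa=0$ allows all convex penalties. In a market with finite position limits, every pair conforms to some profile.

For rival positions $e\in[0,m]^{\mathcal V}$, define on $[0,\ell]^{\mathcal V}$

$$\Psi_e(x)=\sum_v\rho^v\Big[p^v(x^v+e^v)\Delta x^v-\frac{\kappa^v}2(\Delta x^v)^2\Big].$$

For a function $\phi$ on a box, let $\operatorname{cav}\phi$ be its least concave majorant. Thus $\operatorname{cav}\phi(x)$ is the supremum of $\sum_k\alpha_k\phi(x_k)$ over convex combinations $\sum_k\alpha_kx_k=x$. The *concavity gap* of $D$ is

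$$\gamma(D)=\sup_{e,x}\big(\operatorname{cav}\Psi_e(x)-\Psi_e(x)\big).$$

**Lemma 1** *If $\phi$ is Lipschitz on $[0,\ell]^n$, then so is $\operatorname{cav}\phi$. Moreover,*

$$\operatorname{cav}\phi(x)=\inf_\lambda\big\{\max(\phi+\lambda)-\lambda(x)\big\}, \tag{3}$$

*where $\lambda$ ranges over linear functions.*

*Proof* Let $c$ be a Lipschitz constant of $\phi$, and let $x'$ be obtained from $x=\sum\alpha_kx_k$ by raising coordinate $v$ by $\tau>0$. Raise that coordinate of $x_k$ by $\tau(\ell-x_k^v)/(\ell-x^v)$. The new points lie in the box and average to $x'$, and their mean displacement is $\tau$. Hence $\operatorname{cav}\phi(x')\ge\operatorname{cav}\phi(x)-c\tau$. Lowering a coordinate is symmetric, so $\operatorname{cav}\phi$ is Lipschitz. A continuous concave function on a box is the infimum of its affine majorants, which gives (3). □

We now give an explicit test for $\gamma(D)=0$. Call a function on an open interval *semiconcave* if it is locally the sum of a concave function and a quadratic. Such a function has a second-order Taylor expansion almost everywhere.

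For semiconcave $p^v$, let $\mathcal A^v$ be the set of pairs $(x,X)$ with $0<x<\ell$ and $x\le X\le x+m$ such that $p^v$ has this expansion at $X$. Put $b^v=-(p^v)'$. Working from the leaves to the root, define

$$\begin{aligned}\beta^v(u,x,X)&=2b^v(X)-(x-u)(p^v)''(X)+\kappa^v-\mathbb E_v\Gamma(x),\\ \Gamma^v(u)&=\sup_{(x,X)\in\mathcal A^v}\frac{(b^v(X)+\kappa^v)^2}{\beta^v(u,x,X)}-\kappa^v .\end{aligned} \tag{4}$$

Here $u\in(0,\ell)$ if $v\neq0$, and $u=0$ at the root. We set $0/0=0$, $c/0=\infty$ for $c>0$, and $\infty\cdot0=0$. The recursion stops if some $\beta^v$ takes a negative value, possibly $-\infty$.

**Definition 3** (Regular profile) A profile is *regular* if the following hold.

(R1) On $(0,\ell+m)$, the curve $p^0$ is semiconcave and every other $p^v$ has a locally Lipschitz derivative.

(R2) $\beta^v(u,x,X)\ge0$ for all $v$, all $u$ and all $(x,X)\in\mathcal A^v$.

**Lemma 2** *A profile $D$ is regular if and only if $\gamma(D)=0$.*

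*Proof* The equality $\gamma(D)=0$ says that every $\Psi_e$ is concave.

*Step 1: concavity implies* (R1). As a function of $x=x^v$ alone, $\Psi_e$ equals $\rho^v(x-u)p^v(x+e^v)$ plus a quadratic polynomial, where $u=x^{v^-}$. So $(x-u)p^v(x+e^v)$ is semiconcave on $(0,\ell)$.

Semiconcavity means that the distributional second derivative is locally bounded above. By the Leibniz rule, it is preserved under multiplication by a positive smooth function. Taking $u=0$, dividing by $x$ and varying $e^v$, we find that $p^v$ is semiconcave on $(0,\ell+m)$. If $v\ne0$, we may also take $u=\ell$ and divide by $\ell-x$, so $-p^v$ is semiconcave too. Then $(p^v)''$ is locally bounded, which proves (R1).

*Step 2: the second variation.* Assume (R1). Select $(x^v,X^v)\in\mathcal A^v$ for every $v$ and put $e=X-x$. Then $\Psi_e(x+\tau h)$ has a second-order expansion in $\tau$, with quadratic term $-\frac12\tau^2H$, where $H=\sum_v\rho^vH^v$ and

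$$H^v=\big(2b^v-\Delta x^v(p^v)''+\kappa^v\big)(h^v)^2-2(b^v+\kappa^v)h^vh^{v^-}+\kappa^v(h^{v^-})^2 .$$

We claim that (R2) holds if and only if $H\ge0$ for all selections and all $h$.

Suppose that $\beta\ge0$ at all strict descendants of $v$. Consider the part of $H$ belonging to $v$ and its descendants. Its infimum over the points and directions at the strict descendants is

$$\rho^v\big[\beta^v(x^{v^-},x^v,X^v)(h^v)^2-2(b^v+\kappa^v)h^vh^{v^-}+\kappa^v(h^{v^-})^2\big]. \tag{5}$$

This follows by induction from the leaves. Indeed, if $\beta^v\ge0$, the infimum of (5) over $h^v$ and $(x^v,X^v)$ is $-\rho^v\Gamma^v(x^{v^-})(h^{v^-})^2$. Once the variables at a parent are fixed, the subtrees of its children are minimized independently.

If (R2) holds, (5) at the root gives $H\ge0$. Otherwise, let $v$ be a vertex at which the recursion first fails, say $\beta^v(u,x,X)<0$. If $v\ne0$, this inequality persists for nearby $u$, so we may assume that $u$ is the first coordinate of a point of $\mathcal A^{v^-}$. Take $h^v=1$ and $h=0$ outside the subtree of $v$. By (5), some choice at the descendants gives $H<0$. This proves the claim.

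*Step 3: conclusion.* Concavity implies (R1) and $H\ge0$, hence regularity. Conversely, let $D$ be regular and fix $e$. Consider a segment in the open box whose direction has no zero coordinate. Along it $\Psi_e$ is semiconcave by (R1). At almost every point of the segment, $(x^v,x^v+e^v)\in\mathcal A^v$ for all $v$, so the second derivative is nonpositive there. The singular part of the second derivative of a semiconcave function is also nonpositive. Thus $\Psi_e$ is concave along the segment, and by continuity on the whole box. □

The next lemma is the standard argument of [19], with fees recovered as multipliers.

**Lemma 3** *Suppose that position limits are finite. Replace each $\pi_j(z;0)$ by a continuous function $\phi_j(z)$ that is concave and Lipschitz in $z_j$, and keep the fee terms. The resulting game has an equilibrium.*

*Proof* Let $Z$ be the nonempty polytope of points of $\prod_jZ_j$ that respect the line limits. By Kakutani's theorem, some $z^*\in Z$ maximizes $\sum_j\phi_j(z_j,z^*_{-j})$ over $z\in Z$.

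This objective is concave and Lipschitz on $\prod_jZ_j$, so it extends to a finite concave function on the whole space. Since all constraints are affine, Lagrange multipliers exist [17, Theorem 28.2]. Let $\rho^\omega\mu^\omega$ and $\rho^\omega\eta^\omega$ be those of the upper and lower line limits, and put $w^\omega=Q^{\top}(\mu^\omega-\eta^\omega)$.

Complementary slackness shows that the net imports solve (2). After the line limits are dualized, the problem separates into the firms' problems with fees $w$, and $z_j^*$ solves that of firm $j$. □

For necessity we use a small class of markets. A *test market* for $D$ has two nodes, one line with $Q=(1,0)$ and positive capacities, and zero generation costs.

- All positions at node 2 are fixed at zero. The prices at node 1 are $p^v+a^v$ for constants $a^v$.
- Firm 1 holds positions $x^v\in[0,\ell]$ at node 1 and generates only at node 2, with capacity $\ell$. Its penalties are $\kappa^vd^2/2+L^v|d|$ with $L^v\ge0$.
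- Firm 2 holds fixed positions $e^v\in[0,m]$ at node 1 and generates only there, with capacity $m$.

The flow on the line is $x^\omega$. In any state, $w_2^\omega=0$, and $w_1^\omega=0$ unless $x^\omega=K^\omega$.

Let $\Psi_{e,t}$ be the part of $\Psi_e$ contributed by vertices of depth at most $t$. It is a function of the positions $x^{<t}$ before depth $t$ and the positions $\xi$ at depth $t$. For a linear function $\lambda$, put

$$W_{e,t,\lambda}(\xi)=\max_{x^{<t}}\big\{\Psi_{e,t}(x^{<t},\xi)+\lambda(x^{<t})\big\},$$

where positions range over $[0,\ell]$. This function is Lipschitz. For $t=0$ it is $\Psi_{e,0}$.

**Lemma 4** *Let $W=W_{e,t,\lambda}$ and $\hat\xi\in(0,\ell)^{\mathcal V_t}$. There is a test market in which every state has $R_1\ge\operatorname{cav}W(\hat\xi)-W(\hat\xi)$.*

*Proof* Let $K^\omega=\hat\xi^v$, where $v$ is the vertex of depth $t$ on the path to $\omega$. Let $L^v=L$ at depths greater than $t$, and $L^v=0$ elsewhere. Choose the intercepts so that, in any state, the profit function of firm 1 is

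$$G(x)+\sum_\omega\rho^\omega(A-w_1^\omega)x^\omega,\qquad G(x)=\Psi_e(x)+\lambda(x^{<t})-\sum_v\rho^vL^v|\Delta x^v| .$$

Take $L=c+\max_v\|p^v\|_\infty$, where $c$ is a Lipschitz constant of $W$ for the norm $\sum_{v\in\mathcal V_t}\rho^v|\xi^v|$. The function $G$ does not depend on $A$.

Suppose that a state has $x^\omega<K^\omega$ for some $\omega$. Then $w_1^\omega=0$, and raising $x^\omega$ to $\ell$ gains at least $\rho^\omega A(\ell-K^\omega)-2\|G\|_\infty$. Fix $A>0$ so large that this exceeds the claimed bound for every $\omega$.

In every other state, $x^\omega=K^\omega$ for all $\omega$. Let $\xi$ be the positions of firm 1 at depth $t$. The triangle inequality along each path gives

$$G(x)\le W(\xi)-c\sum_{s>t}\sum_{v\in\mathcal V_s}\rho^v|\Delta x^v|\le W(\xi)-c\sum_{v\in\mathcal V_t}\rho^v|\xi^v-\hat\xi^v|\le W(\hat\xi).$$

Now let $\hat\xi=\sum_k\alpha_k\xi_k$ be a convex combination. Define a plan $x_k$ that attains the maximum in $W(\xi_k)$ before depth $t$, holds $\xi_k$ at depth $t$, and never trades again. Then $G(x_k)=W(\xi_k)$ and $\sum_k\alpha_kx_k^\omega=K^\omega$. The terms in $A-w_1^\omega$ therefore cancel when the gains from these deviations are averaged. Hence $R_1\ge\sum_k\alpha_kW(\xi_k)-W(\hat\xi)$. Taking the supremum over convex combinations proves the lemma. □

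Lemma 4 examines one settlement at a time. The next lemma shows that this detects all joint nonconcavity.

**Lemma 5** *Let $\delta$ be the supremum of $\operatorname{cav}W_{e,t,\lambda}(\hat\xi)-W_{e,t,\lambda}(\hat\xi)$ over all $e,t,\lambda$ and $\hat\xi\in(0,\ell)^{\mathcal V_t}$. Then $\gamma(D)\le(T+1)\delta$.*

*Proof* By continuity (Lemma 1), the bound $\delta$ also holds at boundary points. Fix $e$. We show by induction that

$$\operatorname{cav}\Psi_{e,t}\le\Psi_{e,t}+(t+1)\delta .$$

This is immediate for $t=0$. For $t\ge1$, the function

$$U(x^{<t},\xi)=\inf_\lambda\big\{\operatorname{cav}W_{e,t,\lambda}(\xi)-\lambda(x^{<t})\big\}$$

is jointly concave and majorizes $\Psi_{e,t}$. By the definition of $\delta$ and (3),

$$U(x^{<t},\xi)\le\delta+\inf_\lambda\big\{W_{e,t,\lambda}(\xi)-\lambda(x^{<t})\big\}=\delta+\operatorname{cav}\big[\Psi_{e,t}(\cdot,\xi)\big](x^{<t}).$$

For fixed $\xi$, the prices at depth $t$ are constant. So $\Psi_{e,t}-\Psi_{e,t-1}$ is concave in $x^{<t}$. By the induction hypothesis, the last envelope is at most $\Psi_{e,t}+t\delta$. This completes the induction. □

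**Theorem 1** (Characterization of existence) *Suppose that* (B1)–(B3) *hold.*

(a) *Suppose that every pair $(i,j)$ is fixed or conforms to a profile $D_{ij}$. Then there is a state with $R_j\le\sum_i\gamma(D_{ij})$ for all $j$, where fixed pairs contribute zero. If all $D_{ij}$ are regular, this state is an equilibrium.*

(b) *For every profile $D$ and every $\varepsilon<\gamma(D)/(T+1)$, some test market for $D$ has $R_1>\varepsilon$ in every state.*

(c) *For a profile $D$, the following are equivalent:*

1. *$D$ is regular;*
2. *every market whose pairs are fixed or conform to $D$ has an equilibrium;*
3. *every test market for $D$ has an equilibrium.*

*Proof* (a) For each pair that is not fixed, add $(\operatorname{cav}\Psi_e-\Psi_e)(x_{ij})$ to $\pi_j$, where $\Psi$ belongs to $D_{ij}$ and $e=\sum_{k\ne j}x_{ik}$. The new payoff $\tilde\pi_j$ is a sum of concave envelopes and concave Lipschitz terms in $z_j$. It is Lipschitz in $z_j$ by Lemma 1. It is jointly continuous because $\operatorname{cav}$ is nonexpansive in the supremum norm. Lemma 3 gives an equilibrium for the payoffs $\tilde\pi_j$. The regret bound follows from

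$$\pi_j\le\tilde\pi_j\le\pi_j+\sum_i\gamma(D_{ij}).$$

The last assertion follows from Lemma 2.

(b) By Lemma 5, $\delta>\varepsilon$. Apply Lemma 4.

(c) Part (a) shows that 1 implies 2, and 2 clearly implies 3. If $D$ is not regular, then $\gamma(D)>0$ by Lemma 2, and (b) with $\varepsilon=0$ contradicts 3. □

## 4 Affine prices and unlimited forward positions

For affine prices, the forward limits can be dropped and the factor $T+1$ removed.

**Assumption 2**

(B4) Prices are $p_i^v(X)=a_i^v-b_i^vX$ with $b_i^v\ge0$. Lower limits are zero, $\bar x_{ij}^v=\infty$ for $v\notin\Omega$, and $\bar x_{ij}^\omega=\ell_{ij}^\omega<\infty$.

(B5) The form $q_i(h)=\sum_v\rho^vb_i^vh^v\Delta h^v$ is positive for every $h\neq0$ that vanishes on $\Omega$.

The real-time limit is no restriction, since one may take $\ell_{ij}^\omega$ to be the firm's total capacity. Condition (B5) says that the price impact of a round trip, which ends with no delivery, is costly. For $T=1$ it reads $b_i^0>0$.

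Let $\kappa_{ij}^v\ge0$ be such that $f_{ij}^v(d)-\kappa_{ij}^vd^2/2$ is convex, and put

$$q_{ij}(h)=q_i(h)+\frac12\sum_v\rho^v\kappa_{ij}^v(\Delta h^v)^2,\qquad \varepsilon_{ij}=\max\Big\{-q_{ij}(h):\ |h^\omega|\le\tfrac12\ell_{ij}^\omega\ \ \forall\omega\Big\}.$$

Under (B5), $q_{ij}$ is coercive on this set, so the maximum is attained. The next proof uses a known change of variables for quadratic forms with nonpositive mixed terms (cf. [12]).

**Lemma 6** *Under* (B4)–(B5)*, there are $\theta_{ij}^\omega\ge0$ such that*

$$\frac14\sum_\omega\rho^\omega\theta_{ij}^\omega(\ell_{ij}^\omega)^2\le\varepsilon_{ij}\quad\text{and}\quad q_{ij}(h)+\sum_\omega\rho^\omega\theta_{ij}^\omega(h^\omega)^2\ge0$$

*for all $h$ that vanish at the leaves with $\ell_{ij}^\omega=0$.*

*Proof* Fix those coordinates at zero and drop the indices $i,j$. The mixed terms of $q=q_{ij}$ are $-\rho^v(b^v+\kappa^v)h^vh^{v^-}$. Hence $q(h)\ge q(|h|)$, and $\phi(s)=q(\sqrt s)$ is convex and positively homogeneous on the nonnegative orthant. Here $|\cdot|$ and $\sqrt{\cdot}$ act coordinatewise.

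The minimum of $\phi$ subject to $s^\omega\le(\ell^\omega)^2/4$ is $-\varepsilon$, and Slater's condition holds. So there are $\theta^\omega\ge0$ with

$$\phi(s)+\sum_\omega\rho^\omega\theta^\omega\big(s^\omega-(\ell^\omega)^2/4\big)\ge-\varepsilon\quad\text{for all } s\ge0 .$$

Setting $s=0$ gives the first inequality. Scaling $s$ to infinity gives the second. □

**Theorem 2** (Exact worst-case regret) *Consider markets satisfying* (B1)–(B4).

(a) *Under* (B5)*, there is a state with $R_j\le\sum_i\varepsilon_{ij}$ for all $j$.*

(b) *This bound is attained. Let slopes satisfying* (B5)*, moduli $\kappa_{i1}$ and positive limits $\ell_{i1}$ be given at $N$ nodes. Add one node with real-time limit zero. There is a market on these nodes, with one firm, in which every state has $R_1\ge\sum_i\varepsilon_{i1}$.*

(c) *If a family of slopes violates* (B5)*, some market with these slopes, one firm and no penalties has $R_1=\infty$ in every state.*

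*Proof* (a) Following the quadratic estimators of [13], add to $\pi_j$ the term

$$\sum_{i,\omega}\rho^\omega\theta_{ij}^\omega x_{ij}^\omega(\ell_{ij}^\omega-x_{ij}^\omega).$$

By Lemma 6, this term lies in $[0,\sum_i\varepsilon_{ij}]$, and the modified payoff is concave on $Z_j$. It therefore suffices to find an equilibrium of the modified game. Lemma 3 gives one if forward positions are limited by a constant $M$. We bound it independently of $M$.

Fix $i$. Let $g_j$ be $x_{ij}$ with its leaf entries replaced by zero, and let $g=\sum_jg_j$. Firm $j$ may deviate to $x_{ij}-\tau g_j$ for $0\le\tau\le1$. This changes only its trading revenue and its penalties. Leaf positions are bounded, so the derivative of the revenue at $\tau=0$ is

$$\sum_v\rho^vb_i^vg^v\Delta g_j^v+q_i(g_j)+O(\|g_j\|),$$

with constants independent of $M$.

Let $F(x)=\sum_v\rho^vf_{ij}^v(\Delta x^v)$. By convexity, the right derivative of the penalties is at most $F(x_{ij}-g_j)-F(x_{ij})$. This is at most $c(1+\|g_j\|)$, because $x_{ij}-g_j$ is bounded and $F$ has an affine minorant. Summing the optimality inequalities over $j$ gives

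$$q_i(g)+\sum_jq_i(g_j)\le c'\Big(1+\sum_j\|g_j\|\Big).$$

By (B5), the $g_j$ are bounded independently of $M$. For large $M$ the added limits are slack, and by concavity they can be removed.

(b) Make the extra node the slack node of a star network, with the slopes of node 1. Place the only plant there, with zero cost and capacity $\sum_i\ell_{i1}^\omega$. Give the line to node $i$ capacity $\ell_{i1}^\omega/2$, and take the penalties $\kappa_{i1}^vd^2/2$.

Let $h_i$ attain $\varepsilon_{i1}$, and choose $\hat x_i\ge|h_i|$ with $\hat x_i^\omega=\ell_{i1}^\omega/2$. Choose the intercepts so that the profit at node $i$ is, up to a constant,

$$-q_{i1}(x_i-\hat x_i)+\sum_\omega\rho^\omega(A-w_i^\omega)x_i^\omega .$$

If a state has $x_i^\omega<\hat x_i^\omega$, then $w_i^\omega=0$. Raising $x_i^\omega$ to $\ell_{i1}^\omega$ then gains at least $\rho^\omega A\ell_{i1}^\omega/2-c$. The constant $c$ is independent of $A$ and of the state, because the parent position is nonnegative and enters this gain with a nonnegative coefficient. For large $A$, the gain exceeds $\sum_i\varepsilon_{i1}$.

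In every other state, $x_i-\hat x_i$ vanishes on $\Omega$ for all $i$, so $-q_{i1}(x_i-\hat x_i)\le0$ by (B5). The two deviations $(\hat x_i+h_i)_i$ and $(\hat x_i-h_i)_i$ are feasible. Their average gain is at least $\sum_i\varepsilon_{i1}$.

(c) Take one node. Let $h\ne0$ vanish on $\Omega$ and satisfy $q_1(h)\le0$. Then $q_1(|h|)\le0$. Choose the intercepts so that the revenue is $\sum_vx^v-q_1(x)$. Profit is unbounded along the ray spanned by $|h|$. □

**Corollary 1** *Suppose that* (B1)–(B4) *hold.*

(a) *If $T=1$ and all $b_i^0>0$, an equilibrium exists whenever*

$$b_i^0\ge\mathbb E\,\frac{(b_i^\omega)^2}{4b_i^\omega+2\kappa_{ij}^\omega}\quad\text{for all } i,j. \tag{6}$$

(b) *Let $T$ be arbitrary and all slopes positive. An equilibrium exists if, at every node, the recursion $\beta^v=2b^v-\mathbb E_v[b^2/\beta]$ stays nonnegative. If it fails for a family of positive slopes, some market with these slopes, one firm and no penalties has no equilibrium.*

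*Proof* For affine prices, $\Psi_e+q_{ij}$ is linear. By Lemma 2, $q_{ij}$ is positive semidefinite exactly when (R2) holds. The two stated conditions are (R2), with $\kappa^0=0$ in (a) and $\kappa=0$ in (b). In both cases $\varepsilon_{ij}=0$, so it remains to check (B5).

This is immediate in (a). In (b), suppose that $h$ vanishes on $\Omega$ and $q_i(h)=0$. Semidefiniteness gives $\nabla q_i(h)=0$, that is,

$$b^vh^{v^-}=2b^vh^v-\mathbb E_v[bh]\quad\text{for all } v.$$

Induction from the leaves gives $h=0$.

If the recursion fails, $q_i$ takes a negative value. Then either (B5) fails or $\varepsilon_{i1}>0$ for all positive limits, and Theorem 2(c) or (b) applies. □

With $\kappa=0$, part (a) is [10, Theorem 1], whose proof also uses $b_i^0>0$. Theorem 2 continues that result past (1). For example, with $T=1$, one scenario and $\kappa=0$,

$$\varepsilon_{ij}=\frac{b_i^\omega\,(b_i^\omega-4b_i^0)^+}{16\,b_i^0}\,(\ell_{ij}^\omega)^2 .$$

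## 5 Insights

### 5.1 Curved demand and price caps

For $T=1$ and $\kappa=0$, condition (R2) is the exact nonlinear form of (1):

$$2b^0(X)-x\,(p^0)''(X)\ \ge\ \mathbb E\sup_{(s,S)\in\mathcal A^\omega}\frac{b^\omega(S)^2}{2b^\omega(S)-(s-x)(p^\omega)''(S)}\qquad\text{for all }(x,X)\in\mathcal A^0,$$

with all denominators nonnegative.

As an example, take an affine forward price and $p^\omega(S)=a^\omega\exp(-S)$ with $a^\omega>0$. The denominators are nonnegative exactly when $\ell\le2$, and then

$$\Gamma^\omega(u)=a^\omega\sup_{0<s<\ell}\frac{\exp(-s)}{2-s+u}.$$

The ratio is decreasing in $u$ and convex in $s$. So existence is guaranteed exactly when

$$\ell<2\quad\text{and}\quad b^0\ge\frac14\max\Big\{1,\frac{2\exp(-\ell)}{2-\ell}\Big\}\,\mathbb Ea^\omega .$$

Condition (R1) and Theorem 1(c) have the following immediate consequence.

**Corollary 2** (Price caps and floors) *Suppose that some $p^v$ with $v\ne0$ is not differentiable at a point of $(0,\ell+m)$. Then some test market has no equilibrium, whatever the other curves and the moduli $\kappa$.*

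Thus the guarantee does not extend to a spot market with piecewise linear demand of the kind treated in [8] for one settlement.

### 5.2 The number of settlements

The next result uses the classical parameters of a constant chain sequence [21].

**Proposition 1** (Sharp slope ratio) *Let $\kappa=0$ and let each $p^v$ be twice continuously differentiable. Suppose that $0<\underline b^v\le b^v(X)\le\bar b^v$ and $\ell\,|(p^v)''(X)|\le\nu\,b^v(X)$ on $(0,\ell+m)$, where $0\le\nu<2$. The profile is regular if*

$$\underline b^v\ge\frac{\cos^2\big(\pi/(T+2)\big)}{(1-\nu/2)^2}\;\mathbb E_v\bar b\quad\text{for all } v\notin\Omega .$$

*For affine prices and $\nu=0$, no smaller constant suffices on any tree of depth $T$.*

*Proof* See the appendix. □

By Corollary 1(b), the affine statement also holds without forward limits. The constant is $1/4$ for two settlements and $1/2$ for three, and it tends to $1$.

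The last result parallels the finding of Huberman and Stanzl [9] that time-independent permanent price impact must be linear to exclude manipulation.

**Proposition 2** (Stationary demand) *Let $m>0$ and $\kappa=0$, and use the same Lipschitz curve $p$ at every vertex. The profile is regular for every $T$ if and only if $p$ is affine and nonincreasing on $[0,\ell+m]$.*

*Proof* See the appendix. □

### 5.3 Implications for market design

With affine demand and two settlements, (6) shows that sufficiently curved penalties compensate for any positive forward slope. No lower bound on curvature compensates for a real-time price cap that begins to bind inside the range of feasible sales. Additional intraday settlements reduce the factor by which slopes may grow at each step. When no equilibrium exists, Theorems 1 and 2 bound the lost-opportunity payments, in the sense of [6], that would make a feasible dispatch acceptable to every firm.

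## 6 Summary

For open-loop Cournot markets on finite scenario trees with bounded positions, we characterized the Lipschitz price curves that guarantee an equilibrium. For the remaining curves we determined the worst-case regret per firm and node within a factor $T+1$. For affine prices satisfying (B5) we determined it exactly, with no forward limits.

The necessity statements concern guarantees over a class of markets. A particular market with an irregular profile may still have an equilibrium. We do not know whether the factor $T+1$ in Theorem 1(b) is tight.

## Appendix

### Proof of Proposition 1

Put $\varphi=\pi/(T+2)$ and

$$g_t=\frac{\sin t\varphi}{2\cos\varphi\,\sin(t+1)\varphi},\qquad t=0,\dots,T.$$

Then $g_0=0$ and $g_T=1$. For $t\ge1$, we have $0<g_t\le1$ and $(1-g_{t-1})g_t=1/(4\cos^2\varphi)$.

We show by backward induction that

$$\mathbb E_v\Gamma\le(2-\nu)(1-g_t)\,\underline b^v\quad\text{for } v\in\mathcal V_t .$$

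This holds at the leaves. If it holds at depth $t$, then $\beta^v\ge(2-\nu)g_tb^v(X)\ge0$. For $t\ge1$ it follows that $\Gamma^v\le\bar b^v/((2-\nu)g_t)$. At a vertex $v'$ of depth $t-1$, the hypothesis then gives

$$\mathbb E_{v'}\Gamma\le\frac{(2-\nu)\,\underline b^{v'}}{4g_t\cos^2\varphi}=(2-\nu)(1-g_{t-1})\,\underline b^{v'} .$$

This proves (R2), and (R1) is clear.

For sharpness, let $0<\sigma<\cos^2\varphi$ and take affine prices with $b^v=\sigma^{-t}$ on $\mathcal V_t$. Then $b^v=\sigma\,\mathbb E_vb$ for $v\notin\Omega$. Put $s_t=\sin(t+1)\varphi$ and $h^v=\sigma^{t/2}s_t$ on $\mathcal V_t$. Since $s_{-1}=s_{T+1}=0$ and $s_{t-1}+s_{t+1}=2s_t\cos\varphi$,

$$\sum_v\rho^vb^vh^v\Delta h^v=\big(1-\sigma^{-1/2}\cos\varphi\big)\sum_{t=0}^Ts_t^2<0 .$$

So $\Psi_e$ is not concave, and the profile is not regular. □

### Proof of Proposition 2

An affine decreasing curve is regular by Proposition 1, and a constant curve is regular by (4).

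Conversely, suppose that the profile is regular for every $T$. By (R1), $b=-p'$ is continuous on $(0,\ell+m)$. Taking $u=x$ at a leaf shows that $b\ge0$. Suppose that $b$ is not constant. The intervals $(x,x+m)$ with $0<x<\ell$ cover $(0,\ell+m)$, so $b$ is nonconstant on one of them. Fix such an $x$. Choose two points of this interval at which $p$ has a second-order expansion and the slopes are $b_1<b_2$.

The number $\Gamma^v(x)\ge0$ depends only on the depth $t\ge1$ of $v$. Call it $G_t$, and put $G_{T+1}=0$. Taking $u=x$ in (4) gives, for $1\le t\le T$ and $k=1,2$,

$$G_{t+1}\le2b_k,\qquad G_t\ge\frac{b_k^2}{2b_k-G_{t+1}}\ge G_{t+1}+\frac{(b_k-G_{t+1})^2}{2b_2}.$$

For at least one $k$, we have $|b_k-G_{t+1}|\ge(b_2-b_1)/2$. Therefore

$$2b_1\ge G_2\ge(T-1)\frac{(b_2-b_1)^2}{8b_2},$$

which is impossible for large $T$. □

## References

1. Allaz, B., Vila, J.-L.: Cournot competition, forward markets and efficiency. J. Econ. Theory **59**, 1–16 (1993)
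2. Aubin, J.-P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. **1**, 225–245 (1976)
3. Chen, X., Shapiro, A., Sun, H.: Convergence analysis of sample average approximation of two-stage stochastic generalized equations. SIAM J. Optim. **29**, 135–161 (2019)
4. Como, G., Fagnani, F., Massai, L., Vanelli, M.: Equilibria in network-constrained markets with a system operator. arXiv:2501.00191
5. Cui, X., Sun, J., Zhang, L.: Solvability of multistage pseudomonotone stochastic variational inequalities. arXiv:2201.01454
6. Gribik, P.R., Hogan, W.W., Pope, S.L.: Market-clearing electricity prices and energy uplift. Working paper, Harvard University (2007)
7. Haurie, A., Zaccour, G., Smeers, Y.: Stochastic equilibrium programming for dynamic oligopolistic markets. J. Optim. Theory Appl. **66**, 243–253 (1990)
8. Hobbs, B.F., Pang, J.-S.: Nash-Cournot equilibria in electric power markets with piecewise linear demand functions and joint constraints. Oper. Res. **55**, 113–127 (2007)
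9. Huberman, G., Stanzl, W.: Price manipulation and quasi-arbitrage. Econometrica **72**, 1247–1275 (2004)
10. Kannan, A., Shanbhag, U.V., Kim, H.M.: Strategic behavior in power markets under uncertainty. Energy Syst. **2**, 115–141 (2011)
11. Kannan, A., Shanbhag, U.V., Kim, H.M.: Addressing supply-side risk in uncertain power markets: stochastic Nash models, scalable algorithms and error analysis. Optim. Methods Softw. **28**, 1095–1138 (2013)
12. Kim, S., Kojima, M.: Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. Comput. Optim. Appl. **26**, 143–154 (2003)
13. Maranas, C.D., Floudas, C.A.: Global minimum potential energy conformations of small molecules. J. Glob. Optim. **4**, 135–170 (1994)
14. Metzler, C., Hobbs, B.F., Pang, J.-S.: Nash-Cournot equilibria in power markets on a linearized DC network with arbitrage: formulations and properties. Netw. Spat. Econ. **3**, 123–150 (2003)
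15. Novshek, W.: On the existence of Cournot equilibrium. Rev. Econ. Stud. **52**, 85–98 (1985)
16. Pang, J.-S., Sen, S., Shanbhag, U.V.: Two-stage non-cooperative games with risk-averse players. Math. Program. **165**, 235–290 (2017)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Rockafellar, R.T., Wets, R.J.-B.: Stochastic variational inequalities: single-stage to multistage. Math. Program. **165**, 331–360 (2017)
19. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave n-person games. Econometrica **33**, 520–534 (1965)
20. Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica **37**, 25–38 (1969)
21. Wall, H.S.: Analytic Theory of Continued Fractions. Van Nostrand, New York (1948)
22. Xiao, Z.: Potentiality-based smoothed randomized stochastic gradient schemes for solving nonconvex nonsmooth games under uncertainty. arXiv:2602.19325
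23. Yao, J., Adler, I., Oren, S.S.: Modeling and computing two-settlement oligopolistic equilibrium in a congested electricity network. Oper. Res. **56**, 34–47 (2008)
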